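# Model Selection in Stochastic Contextual Bandits with Few Reward Audits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit model selection when base algorithms see their own rewards immediately, but the master reads rewards only at $B$ audits. Contexts are i.i.d., a base advances only when it is run, and one of the $M$ bases satisfies a known high-probability regret bound $ct^\alpha$ with $\alpha\in[1/2,1)$. We prove a regret lower bound for every $B\ge1$. For $B\ge(1+\log_2T)^3$ we match it up to logarithmic factors, jointly in $T$, $B$, $M$, $c$ and the number of actions. In this range, with two bases, two actions and a $\sqrt t$ bound, the minimax regret is
$$\tilde\Theta\big(\sqrt T+T^{4/7}B^{-3/7}\big).$$
Keeping the $\tilde O(\sqrt T)$ guarantee of Stochastic CORRAL therefore takes $\tilde\Theta(T^{1/6})$ audits, although $O(\log\log T)$ suffice to choose between two fixed arms. If the master can replay past policies but cannot inspect them, the minimax regret rises to $\tilde\Theta(\sqrt T+T^{2/3}B^{-1/3})$.

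## 1 Introduction

A platform that divides its traffic among several learning systems often reacts more slowly than they do. Consider a site that hosts recommenders supplied by different vendors. Each vendor sees its own conversions and updates after every user. The site sees the proposed policies, but obtains verified revenue figures only at occasional audits. A recommender that looked good at the last audit may since have become bad. How many audits does the site need in order to compete with its best vendor?

Agarwal et al. (2017) introduced the CORRAL master for combining bandit algorithms. Pacchiano et al. (2020) made it black-box in stochastic environments through a smoothing step, which replays a base's earlier policies. If one of $M$ bases has regret $ct^\alpha$, their Stochastic CORRAL has regret $\tilde O(cM^{1-\alpha}T^\alpha)$. They also prove an $\tilde\Omega(\sqrt T)$ lower bound. Cutkosky et al. (2020) and Arora et al. (2021) give other masters, and Marinov and Zimmert (2021) prove lower bounds for adapting to an unknown complexity. In all of this work the master reads a reward in every round.

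Infrequent feedback is well understood for fixed arms. Perchet et al. (2016) and Gao et al. (2019) show that $O(\log\log T)$ batches give $\tilde O(\sqrt T)$ regret. These results leave open whether so few audits also suffice for model selection. We know of no earlier lower bound that rules this out.

In this work we rule it out and determine the trade-off. The answer depends on what the master may do with a base's policies. For two bases, two actions and a $\sqrt t$ bound, we obtain the following. The upper bounds assume $B\ge(1+\log_2T)^3$.

| The master can | Regret with $B$ audits | Audits for $\tilde O(\sqrt T)$ regret |
|---|---|---|
| only run bases, without restarts | $\Omega(T/B)$ | $\tilde\Omega(T^{1/2})$ |
| also replay their policies | $\tilde\Theta(\sqrt T+T^{2/3}B^{-1/3})$ | $\tilde\Theta(T^{1/2})$ |
| also inspect policies and play its own | $\tilde\Theta(\sqrt T+T^{4/7}B^{-3/7})$ | $\tilde\Theta(T^{1/6})$ |

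The last row improves on the second because the master can evaluate a new policy on data from earlier audits. Our lower bound shows that no other use of the policies does better, up to logarithmic factors.

The algorithm uses several known tools.

- Replay comes from Pacchiano et al. (2020), and our test for discarding a base resembles that of Cutkosky et al. (2020).
- We check policies on logged data, as in Thomas et al. (2015). We use the pooled importance weights of Veach and Guibas (1995) and empirical Bernstein widths (Audibert et al., 2009).
- The logarithmic potential parallels the rarely switching analysis of Abbasi-Yadkori et al. (2011). The random ordering of bases is in the spirit of Clarkson (1995).

The lower bound uses a base that becomes optimal late, as does Theorem 6.2 in the revised version of Pacchiano et al. (2020). Its new ingredient is a sequence of hidden regions that each base must cross.

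## 2 Problem statement

There are $K\ge2$ actions, $M\ge2$ bases and $T\ge2$ rounds. Contexts are drawn i.i.d. from an unknown distribution $\mathcal D$ on a countably infinite set. Action $a$ in context $x$ gives an independent reward in $[0,1]$ with mean $f(x,a)$.

For a function $\Lambda$ of $(x,a)$, write
$$\int\Lambda=\mathbb E_{x\sim\mathcal D}\sum_a\Lambda(x,a),\qquad V(\Lambda)=\int\Lambda f.$$
A policy $\pi$ plays $a$ in context $x$ with probability $\pi(x,a)$. Its gap is $\Delta(\pi)=V^*-V(\pi)$, where $V^*=\mathbb E\max_af(x,a)$. The regret is the expected sum of the gaps of the $T$ policies played.

Base $i$ uses policy $\pi_{i,r}$ on its $r$-th run and receives reward $y_{i,r}$. Fix $c\ge1$ and $\alpha\in[1/2,1)$, and put $U(t)=ct^\alpha$ and $\beta=1-\alpha$.

**Definition 2.1 (Boundedness).** Base $i$ is $(U,\delta)$-bounded if, with probability at least $1-\delta$, we have $\sum_{r\le t}\Delta(\pi_{i,r})\le U(t)$ for all $t\le T$.

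This is the condition of Pacchiano et al. (2020) with gaps averaged over contexts. By Azuma's inequality, the two versions differ by $O(\sqrt{t\log T})$ with high probability. An *instance* is an environment with $M$ bases, at least one of which is $(U,\delta)$-bounded for some $\delta\le1/T$. The other bases are arbitrary. The master knows $U$ and $T$.

**Definition 2.2 (Master with $B$ audits).** In each round, before the context arrives, the master chooses one of two moves.

1. It runs a base, which acts, sees its reward and advances one step.
2. It plays any policy itself, and no base advances.

The master always sees contexts, actions and the current policies of all bases. At no more than $B$ adaptively chosen times, it audits and learns all rewards so far.

A master is *opaque* if it sees no contexts, actions or policies, and its second move is restricted to replaying a previously run policy, identified by its index $(i,r)$. Stochastic CORRAL is opaque, except that it also restarts bases. Theorem 5.1 and Corollary 5.2 remain valid when restarts are allowed.

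Put $q=\min\{1,K/(MB)\}$ and define
$$R_0=cM^\beta T^\alpha,\qquad R_1=\Big(cT\big(\tfrac MB\big)^\beta\Big)^{\frac1{1+\beta}},\qquad R_2=\Big(cT\big(\tfrac{M\sqrt{qK}}B\big)^\beta\Big)^{\frac2{2+3\beta}},$$
$$R^*=\min\big\{T,\ \max\{R_0,\min(R_1,R_2)\}\big\}.$$

To interpret these rates, fix a target regret $R$ and let
$$n(R)=(cT/R)^{1/\beta},\qquad h(R)=Mn(R)/B.$$
The bounded base needs $n(R)$ steps before its average gap is guaranteed to be at most $R/T$. Training all bases that far takes $h(R)$ runs per audit. Rearranging gives
$$R\ge R_0\iff Mn(R)\le T,\qquad R\ge R_1\iff h(R)\le R,\qquad R\ge R_2\iff h(R)\sqrt{qK/R}\le R.\tag{1}$$
If the second inequality of a pair holds up to a factor $C\ge1$, so does the first.

We write $\lambda=1+\log_2T$. The notation $\tilde O$ hides powers of $\log(KT)$.

## 3 Audited Replay

### 3.1 Algorithm

Assume $B\ge\lambda^3$. Assume also $R^*<T$, since otherwise every master has regret at most $R^*$. Set $R=R^*$ and let $n$ be the largest power of two not exceeding $n(R)$. Put
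$$N_0=\lceil R\rceil/K,\qquad L=\ln(6KT^3),\qquad u=U(n)+\sqrt{nL},\qquad b=\lfloor B/\lambda^3\rfloor.$$
By (1),
$$Mn(R)\le T,\qquad M\sqrt{n(R)}\le MU(n(R))=Mn(R)R/T\le R.\tag{2}$$

The master trains the bases in stages and then commits to the smoothed policy of one of them.

> **Algorithm 1 (Audited Replay)**
>
> 1. Play the uniform policy $\lceil R\rceil$ times, run each base once, and audit. All bases are active.
> 2. For each stage $m=1,2,4,\dots,n/2$:
>    - Let $\hat v$ be the largest value of $\frac1m\sum_{r\le m}y_{i,r}$ among active bases.
>    - Order the active bases uniformly at random. Group them by positions $\{1\},\{2,3\},\{4,\dots,7\},\dots$.
>    - Take the groups in turn. For each allowance $\rho=1,2,4,\dots,n$, repeat $b$ times: run one *segment* of each *unfinished* base in the group, then audit.
>    - Deactivate the bases that *failed*.
> 3. Choose the active base with the largest total reward over its first $n$ steps. In each remaining round, replay one of its first $n$ policies uniformly at random.
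>
> If no base is active, replay an arbitrary policy until the end.

**Failing and finishing.** In stage $m$, base $i$ *fails* if
$$\sum_{m<r\le s}(\hat v-y_{i,r})>3u\quad\text{for some }s\in(m,2m].$$
Let $e_i$ be the first such $s$, or $2m$ if there is none. The base is *finished* once it has been run at least $e_i$ times. The master learns this, and the value of $e_i$, at the next audit. Write $\Lambda_i=\sum_{m<r\le e_i}\pi_{i,r}$.

**Estimates.** Each run within a segment is followed by one replay of the same policy. The resulting sample is hidden from the bases. Suppose base $i$ starts a segment after its step $s$. Its *pool* contains:

- the initial uniform samples;
- the replay samples of steps $(m,e_k]$ of each base $k$ in an earlier group;
- the replay samples of its own steps $(m,s]$.

All of these have been audited. The policies that generated the pool sum to
$$N=N_0+\sum_{k\text{ in earlier groups}}\Lambda_k+\sum_{m<r\le s}\pi_{i,r}.$$
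For $s'>s$, put $\ell=s'-s$, $\Lambda=\sum_{s<r\le s'}\pi_{i,r}$ and $w=\Lambda/N$. Summing over the samples $(x,a,y)$ in the pool, define
$$\hat V=\min\Big\{\ell,\sum w(x,a)y\Big\},\qquad\hat\sigma^2=\sum w(x,a)^2,\qquad W=\min\Big\{\ell,\ 2\sqrt L\,\hat\sigma+\frac{4L\ell}{N_0}\Big\}.$$

**Segments.** The segment runs steps $s+1,s+2,\dots$. It ends after the first step $s'$ at which
$$s'=2m,\qquad\text{or}\qquad W>\rho,\qquad\text{or}\qquad\ell\hat v-\hat V>6u+\rho.\tag{3}$$
Checking (3) requires no new rewards.

When $\rho=n$, only the first condition can hold, so every base finishes. The number of audits is at most $1+b(\lambda-1)\lambda^2\le B$.

**Opaque variant.** Take $R=\max\{R_0,R_1\}$, again assumed less than $T$. Omit the uniform samples and the replays within segments, and set $\hat V=W=\ell$.

Our results imply the following.

**Theorem 3.1 (Informal).** For $B\ge\lambda^3$, the minimax regret in the model of Section 2 is $\tilde\Theta(R^*)$. For opaque masters it is $\tilde\Theta(\min\{T,R_0+R_1\})$.

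## 4 Regret Analysis

The main difficulty is that a base may run past $e_i$ before the master learns that it failed. We show that this costs about as much as the base's last allowance, and then bound the allowances.

Generate the first $n$ steps of each base in advance, together with a conditionally independent replay sample for each step. This leaves the law of the interaction unchanged. The active sets, $\hat v$, $e_i$ and $\Lambda_i$ then depend only on the base trajectories. In the analysis we let training continue past round $T$ if necessary, which only adds regret.

### 4.1 Confidence widths

For $\Lambda$ and $N$ as above, let $\sigma^2=\int\Lambda^2/N$.

**Lemma 4.1.** The following hold on an event $\mathcal E$ of probability at least $1-2/T$.

1. The bounded base has total gap at most $U(n)$ over its first $n$ steps.
2. For every base $i$ and interval $I\subset[1,n]$, we have $\big|\sum_{r\in I}(y_{i,r}-V(\pi_{i,r}))\big|\le\sqrt{nL}$.
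3. For every stage $m$, active base and $m\le s<s'\le2m$,
$$|\hat V-V(\Lambda)|\le W\le\min\{\ell,\ 3\sqrt L\,\sigma+7L\ell/N_0\}.$$

The proof is in Appendix A. For the opaque variant, part 3 is replaced by the trivial bound $|\hat V-V(\Lambda)|\le W=\ell$.

### 4.2 Regret decomposition

Fix a stage, and let $\rho_i$ be the allowance of the last segment of base $i$.

**Lemma 4.2.** On $\mathcal E$:

1. The bounded base does not fail.
2. The runs and replays of base $i$ in the stage have total gap at most $26u+4\rho_i$.
3. Every segment of base $i$ except its last ends with $W>\rho$.

*Proof.* By induction over stages, the bounded base is active. Lemma 4.1 then gives $m|\hat v-V^*|\le u$. Hence, for any interval $I\subset(m,2m]$,
$$\Big|\sum_{r\in I}(\hat v-y_{i,r})-\sum_{r\in I}\Delta(\pi_{i,r})\Big|\le2u.$$
This proves part 1. With the definition of $e_i$, it also gives
$$\sum_{m<r<e_i}\Delta(\pi_{i,r})\le5u.\tag{4}$$

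Remove the final step from a segment. What remains is empty or satisfies none of the conditions in (3). Its total gap is therefore at most
$$u+(\ell\hat v-\hat V)+W\le7u+2\rho.$$
Apply this to the last segment, add $1\le u$ for its final step, add (4), and double for the replays. This proves part 2.

Finally, suppose a segment ends with $s'<2m$ and $W\le\rho$. The third condition in (3) then holds, so the segment has total gap greater than $(6u+\rho)-\rho-u=5u$. By (4), $s'\ge e_i$, and the segment is the last one. ∎

### 4.3 Main results

We measure how much base $i$ adds to the data of the earlier groups by
$$P_i=\int\ln\Big(1+\frac{\Lambda_i}{N_0+\sum_{k\text{ in earlier groups}}\Lambda_k}\Big).$$

**Lemma 4.3.** On $\mathcal E$ we have $\rho_i\le1+2\omega_i$, where
$$\omega_i=\min\left\{\frac{2n}b,\ \ 3\sqrt{Ln}+\frac{14Ln}b\left(\sqrt{\frac{\min\{1,P_i/b\}}{N_0}}+\frac1{N_0}\right)\right\}.$$
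For the opaque variant the same holds with $\omega_i=2n/b$.

*Proof.* For a segment, put $\phi=\int\ln(1+\Lambda/N)$. Since $\Lambda\le\ell$, $\int\Lambda=\ell$ and $N\ge N_0$, we have $\sigma^2\le\ell^2/N_0$.

Where $\Lambda\le N$, we have $\Lambda^2/N\le\Lambda$. Elsewhere, $\Lambda^2/N\le2(\ell^2/N_0)\ln(1+\Lambda/N)$. Together these give
$$\sigma^2\le\ell+\ell^2\min\{1,2\phi\}/N_0.\tag{5}$$

Suppose $\rho_i>1$. The base then ran $b$ segments with allowance $\rho_i/2$ without finishing. By Lemma 4.2, each ended with $W>\rho_i/2$.

The lengths of these segments sum to at most $n$. Their values of $\phi$ telescope and sum to at most $P_i$. So one of them has $\ell/n+\phi/P_i\le2/b$. For that segment, (5) and Lemma 4.1 give $W\le\omega_i$. ∎

A single base can have $P_i$ of order $K$. The random order prevents this from happening for many bases.

**Lemma 4.4.** Conditionally on the base trajectories,
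$$\mathbb E\sum_{i\text{ active}}\sqrt{\min\{1,P_i/b\}}\le3M\sqrt{L\min\{1,K/(Mb)\}}.$$

*Proof.* For a set $S$ of active bases, let
$$F(S)=\int\ln\Big(1+\sum_{k\in S}\Lambda_k/N_0\Big).$$
Then $0\le F(S)\le K\ln(1+KT)\le KL$. By concavity of the logarithm, the increment $F(S\cup\{i\})-F(S)$ does not increase as $S$ grows.

Let $d_r$ be the expected increment from the $r$-th base in the random order. The sequence $d_r$ is non-increasing and sums to at most $KL$, so $d_r\le KL/r$.

A base in position $r\in[2^g,2^{g+1})$ has $2^g-1$ bases in earlier groups. By exchangeability, the expectation of its $P_i$ is $d_{2^g}\le2KL/r$. Jensen's inequality bounds the required sum by
$$\sum_{r\le M}\min\Big\{1,\sqrt{2KL/(rb)}\Big\}\le\min\Big\{M,\sqrt{8MKL/b}\Big\}.\qquad∎$$

**Theorem 4.5.** Let $B\ge\lambda^3$. Algorithm 1 makes at most $B$ audits and has regret $\tilde O(R^*)$ on every instance. Its opaque variant has regret $\tilde O(R_0+R_1)$.

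*Proof.* The complement of $\mathcal E$ contributes at most 2. Step 1 contributes at most $\lceil R\rceil+M=O(R)$, by (2).

On $\mathcal E$, the mixture played in Step 3 has gap at most $2u/n$. Since $u\le2\sqrt L\,U(n)$ and $n>n(R)/2$, this step contributes $\tilde O(R)$.

There are fewer than $\lambda$ stages, and $Mu=\tilde O(R)$ by (2). By Lemmas 4.2 and 4.3, it remains to bound $\mathbb E\sum_i\omega_i$ in one stage. Write $h=h(R)$. For the opaque variant the sum is $\tilde O(h)$, and $h\le R$ by (1).

For Algorithm 1, Lemma 4.4 and $b\ge B/(2\lambda^3)$ give
$$\mathbb E\sum_i\omega_i=\tilde O\Big(R+h\min\big\{1,\sqrt{qK/R}+K/R\big\}\Big).\tag{6}$$
If $h\le R$, we are done. Otherwise $R<R_1$, so $R\ge R_2$, and (1) gives $h\sqrt{qK/R}\le R$. In particular $qK<R$. Also $MB=M^2n(R)/h<R$ by (2).

Whether $q=1$ or $q=K/(MB)$, it follows that $K/R\le q$. Thus $K/R\le\sqrt{qK/R}$, and (6) is $\tilde O(R)$. ∎

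## 5 Lower bound

**Theorem 5.1.** Let $K,M,T\ge2$, $B\ge1$, $c\ge1$ and $\alpha\in[1/2,1)$. Every master with $B$ audits has regret at least $10^{-6}R^*$ on some instance. This instance has finitely many contexts, Bernoulli rewards and a $(U,0)$-bounded base.

*Proof idea (full proof in Appendix B).* One unknown base reveals the optimal policy after about $n(R)$ steps. To get there, each base passes through $2B$ blocks, and each block plays a new hidden set of context–action pairs. In every other base, one of these sets is a trap with slightly lower reward.

A base that completes its blocks crosses at least half of them without an audit. The master must judge those blocks from samples collected before it knew their sets. Such samples are scarce, because the sets are hidden among costly pairs. A trap can therefore lower a policy's value by about $\sqrt{qK/R}$ without being recognized in time. This gives the last condition in (1).

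**Corollary 5.2.** For every $K\ge2$, every opaque master with $B$ audits has regret at least $10^{-6}\min\{T,\max(R_0,R_1)\}$ on some instance without contexts.

**Proposition 5.3.** An opaque master with $B$ audits that neither replays nor restarts has regret at least $T/(32(B+1))$ on some instance in which one base has zero regret.

Both are proved in Appendix C. Together with Theorem 4.5, they show that replay and inspection each improve the exponent of $T$ in the setting of the table when $B$ is polylogarithmic and at least $\lambda^3$.

## 6 Applications

### 6.1 The number of audits that preserves the Stochastic CORRAL rate

Let
$$B^*=\min\left\{\frac T{R_0},\ \frac{T\sqrt K}{R_0^{3/2}},\ \frac{(T^2K^2/M)^{1/3}}{R_0}\right\}.$$

**Corollary 6.1.** Regret $\tilde O(R_0)$ is attainable whenever $B\ge\max\{B^*,\lambda^3\}$. If $B\le B^*$, every master has regret at least $10^{-6}\min\{T,(B^*/B)^{\beta/2}R_0\}$ on some instance.

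*Proof.* Let $B_1,B_2,B_3$ be the three terms in $B^*$. The definitions give
$$\frac{R_1}{R_0}=\Big(\frac{B_1}B\Big)^{\frac\beta{1+\beta}},\qquad\frac{R_2}{R_0}=\min\Big\{\frac{B_2}B,\Big(\frac{B_3}B\Big)^{3/2}\Big\}^{\frac{2\beta}{2+3\beta}}.$$
Both outer exponents are at least $\beta/2$. Apply Theorems 4.5 and 5.1. ∎

For constant $M$, $K$ and $c$, there is a threshold at $\alpha=2/3$. Below it, $\tilde\Theta(T^{2/3-\alpha})$ audits are necessary and sufficient. At or above it, polylogarithmically many suffice.

### 6.2 Tuning $\epsilon$-greedy

Pacchiano et al. (2020) tune $\epsilon$-greedy over a grid of $O(\log(KT))$ exploration rates, using a base bound of order $K^{2/3}t^{2/3}$ up to logarithms. Whenever $\alpha=2/3$ and $c\ge K^{1/3}$, we have $B^*\le1$. Given that base bound, Algorithm 1 therefore keeps their $\tilde O(T^{2/3})$ rate, for fixed $K$, with $\lceil\lambda^3\rceil$ audits.

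## 7 Conclusions

In the worst case, choosing among learning algorithms can require polynomially many audits, whereas choosing among fixed arms requires very few. We determined the trade-off up to logarithmic factors for a known base bound and $B\ge\lambda^3$.

The lower bound concerns black-box selection in which a base advances only when it is run. As in Pacchiano et al. (2020), its bases are tailored to the environment, so it does not show that a particular pair such as UCB and LinUCB needs many audits. We leave open the exact rate for smaller $B$ and the case of an unknown base bound.

## A Proof of Lemma 4.1

Part 1 fails with probability at most $1/T$. There are at most $Mn^2\le T^2$ choices of a base and an interval. For each, the Azuma–Hoeffding inequality shows that part 2 fails with probability at most $2e^{-L}$.

For part 3, condition on the base trajectories and the random orders, and fix $(i,s,s')$. Then $\Lambda$ and $N$ are fixed, and the samples in the pool are independent. Since their policies sum to $N$,
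$$\mathbb E\sum wy=V(\Lambda),\qquad\mathbb E\hat\sigma^2=\sigma^2,\qquad0\le w\le H:=\ell/N_0.$$
Apply Bernstein's inequality to $wy$ and to $w^2$, using $\mathbb E\sum w^4\le H^2\sigma^2$. With probability at least $1-4e^{-L}$,
$$\Big|\sum wy-V(\Lambda)\Big|\le\sqrt{2L}\,\sigma+HL,$$
$$|\hat\sigma^2-\sigma^2|\le\sqrt{2L}\,H\sigma+H^2L\le\sigma^2/2+2H^2L.$$

The second line gives $\sigma\le\sqrt2\,\hat\sigma+2H\sqrt L$. So the error in the first line is at most $2\sqrt L\,\hat\sigma+4HL$. Since $V(\Lambda)\in[0,\ell]$, clipping at $\ell$ does not increase the error and makes it at most $\ell$. Thus $|\hat V-V(\Lambda)|\le W$.

The second line also gives $\hat\sigma\le\sqrt{3/2}\,\sigma+H\sqrt{2L}$, and hence $W\le3\sqrt L\,\sigma+7HL$.

The total failure probability is at most $1/T+6T^2e^{-L}\le2/T$. ∎

## B Proof of Theorem 5.1

Put $R=2\cdot10^{-5}R^*$ and $\varepsilon=R/T\le1/2$. Suppose that a master has regret at most $R/20$ on every instance constructed below. We will show that $R\ge R^*/5120$, a contradiction.

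### B.1 Construction

Take positive integers $J\le2B$ and $\ell$ with $n:=J\ell\le n(R)$. Put
$$p=\frac q{8K}=\frac1{8\max\{K,MB\}},\qquad\gamma=\frac1{10}\min\Big\{1,\sqrt{\frac K{qR}}\Big\}.$$
Contexts are uniform on $\{1,\dots,Z\}$. Terms written $o(1)$ vanish as $Z\to\infty$ with all other parameters fixed, uniformly over masters. In particular, some context repeats with probability at most $T^2/Z=o(1)$.

**Rewards.** Action 1 has mean $1/2$ in every context. Each pair $(x,a)$ with $a\ne1$ independently receives a label:

| Label | Probability | Mean reward |
|---|---|---|
| prize | $1/4$ | $1/2+\varepsilon$ |
| $(i,j)$, for each $i\le M$ and $j\le J$ | $p$ | $1/2-\gamma$ if $(i,j)$ is a trap, otherwise $1/2$ |
| bad | $3/4-MJp\ge1/2$ | $0$ |

A *configuration* specifies a good base $g$ and, for each $i\ne g$, at most one trap $(i,j)$. All probabilities below average over the labels.

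**Bases.** The bases ignore rewards. Steps $(j-1)\ell+1,\dots,j\ell$ form block $j$. In that block, base $i$ plays the smallest action labelled $(i,j)$, or action 1 if there is none.

A base *completes* if it is run $n$ times within the horizon. Afterwards, the good base plays the smallest prize action if there is one, and action 1 otherwise. Every other base then plays action 1.

In every context, the good base loses at most $\varepsilon$ per step before completing and nothing afterwards. Since $\varepsilon=c\,n(R)^{-\beta}\le cn^{-\beta}$, its regret after $t$ steps is at most $\varepsilon\min\{t,n\}\le ct^\alpha$. So every configuration and labelling gives a valid instance.

Restarts and extra copies do not help on these instances. A copy that lags behind the most advanced copy only proposes policies that the master can already replay.

**Exposure.** Label $(i,j)$ is *exposed* once base $i$ has been run $(j-1)\ell$ times. The prize label is exposed when $g$ completes. The bad label is never exposed. On exposure, we give the master the entire set of pairs carrying that label. These sets determine all policies it has seen.

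### B.2 Playing unexposed labels

Fix a configuration. Condition on the history through the choice of $a_t$, including all earlier rewards and all exposed sets. Suppose that $x_t$ is new, $a_t\ne1$, and $(x_t,a_t)$ has no exposed label.

Changing this pair's label from one unexposed value to another does not change the likelihood of the history. Its conditional law is therefore the prior restricted to the unexposed labels. This has two consequences.

**Few early samples.** While $(i,j)$ is unexposed, it is at most $2p$ times as likely as the bad label. Each bad play costs at least $1/2$, so the expected number of bad plays is at most $R/10$. Hence
$$\mathbb E\big[\text{number of plays of label }(i,j)\text{ before its exposure}\big]\le pR/5+o(1).\tag{7}$$

**The good base must often complete.** Before the prize is exposed, every play in a new context has conditional mean reward at most $1/2$. This is immediate for action 1 and for exposed labels. For unexposed labels, the bad label contributes a weighted deficit of at least $1/4$, and the prize a weighted excess of only $\varepsilon/4$.

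A context contains a prize with probability at least $1/4$. Summing over rounds,
$$R/20\ge\varepsilon T\big(\tfrac14-\mathbb P(g\text{ completes})-o(1)\big).$$
Since $\varepsilon T=R$, every configuration satisfies
$$\mathbb P(g\text{ completes})\ge\tfrac15-o(1).\tag{8}$$

### B.3 The term $R_0$

Take $J=1$, $\ell=\lfloor n(R)\rfloor$ and no traps. Until $g$ completes, the interaction is the same as it would be if no base were good. In that interaction at most $T/n$ bases complete.

Summing (8) over $g$ and letting $Z\to\infty$ gives $M/5\le T/n$. Since $n\ge n(R)/2$,
$$Mn(R)\le10T,\qquad M\sqrt{n(R)}\le MU(n(R))=Mn(R)R/T\le10R.\tag{9}$$
By (1), $R\ge R_0/10$.

### B.4 The term $\min(R_1,R_2)$

Write $h=h(R)$. Two cases follow directly from (9).

- If $n(R)<2B$, then $h<2M\le20R$.
- If $MB\ge R$, then $h=M^2n(R)/(MB)\le100R$.

In both, (1) gives $R\ge R_1/100$. Assume from now on that $n(R)\ge2B$ and $MB<R$. Take $J=2B$ and $\ell=\lfloor n(R)/(2B)\rfloor$, so that $M\ell\ge h/4$.

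**Step 1: a base without a trap often completes.** Fix $g\ne i$ and the traps of all other bases. Let $C$ be the configuration in which $g$ is good and $i$ has no trap. Let $C'$ exchange their roles.

The two interactions agree until one of these two bases completes. By (8), this happens with probability at least $1/5-o(1)$. Splitting according to which completes first,
$$\mathbb P_C(i\text{ completes})+\mathbb P_{C'}(g\text{ completes})\ge\tfrac15-o(1).$$
Now choose the ordered pair $(g,i)$ uniformly, and give each remaining base an independent uniform trap. Averaging gives
$$\mathbb E\,\mathbb P_C(i\text{ completes})\ge\tfrac1{10}-o(1).\tag{10}$$

**Step 2: many blocks are crossed without an audit.** Let $A_{ij}$ be the event that base $i$ runs all of block $j$ and no audit occurs while its current policy belongs to that block. Each audit affects at most one block of base $i$. If the base completes, at least $J-B=J/2$ of these events hold. Thus
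$$\frac1J\sum_j\mathbb P_C(A_{ij})\ge\tfrac12\mathbb P_C(i\text{ completes}).\tag{11}$$

**Step 3: a trap is rarely recognized in time.** Let $C_j$ be $C$ with the trap $(i,j)$ added. Let $\tilde C_j$ be the process in which label $(i,j)$ has mean $1/2-\gamma$ before exposure and $1/2$ afterwards.

Couple $C_j$ and $\tilde C_j$ to agree until exposure. Since the bases ignore rewards, the master's observations continue to agree until its next audit. The event $A_{ij}$ is decided by then, so $\mathbb P_{C_j}(A_{ij})=\mathbb P_{\tilde C_j}(A_{ij})$.

The processes $C$ and $\tilde C_j$ differ only on plays of $(i,j)$ before exposure. We have $\mathrm{kl}(\frac12,\frac12-\gamma)=-\frac12\ln(1-4\gamma^2)\le3\gamma^2$. The chain rule and (7) give
$$\mathrm{KL}(\mathbb P_C\,\|\,\mathbb P_{\tilde C_j})\le\frac{3\gamma^2pR}5+o(1)\le\frac3{4000}+o(1).$$
By Pinsker's inequality,
$$\mathbb P_{C_j}(A_{ij})\ge\mathbb P_C(A_{ij})-\tfrac1{40}-o(1).\tag{12}$$

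**Step 4: the cost of the traps.** Choose $g$ uniformly, and give every $i\ne g$ an independent uniform trap $(i,\tau_i)$. By (10)–(12), the expected number of bases $i\ne g$ for which $A_{i\tau_i}$ holds is at least
$$(M-1)\big(\tfrac1{20}-\tfrac1{40}\big)-o(1)\ge\frac M{80}-o(1).$$

By the law of large numbers, the fraction of contexts containing a given label $(i,j)$ converges in mean to
$$1-(1-p)^{K-1}\ge p(K-1)/2\ge q/32.$$
The master chooses its move before seeing the context. So each run in a trap block costs at least $\gamma$ times this fraction. On $A_{i\tau_i}$ there are $\ell$ such runs, and different bases use different rounds. Letting $Z\to\infty$,
$$\frac R{20}\ge\frac M{80}\cdot\ell\gamma\cdot\frac q{32},\qquad\text{and therefore}\qquad h\min\big\{q,\sqrt{qK/R}\big\}\le5120R.$$

If $q<1$, then $K/R<K/(MB)=q$, so the minimum equals $\sqrt{qK/R}$. In every case, either $h\le5120R$ or $h\sqrt{qK/R}\le5120R$. By (1), $R\ge\min(R_1,R_2)/5120$.

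Together with Section B.3, this gives $R\ge R^*/5120$, the required contradiction. ∎

## C Proofs for opaque masters

**Proof of Corollary 5.2.** An opaque master never handles actions, so it can be run with any number of them. Apply Theorem 5.1 with so many actions that $R_2\ge R_1$. On the resulting instance, the bases are fixed sequences of policies, and playing $\pi$ gives an independent Bernoulli reward with mean $V(\pi)$.

Replace the environment by a $K$-armed Bernoulli bandit with one arm of mean $V^*$ and all others of mean 0. Replace each policy by a mixture of arms with the same value. This preserves every gap and the law of the master's observations. It therefore preserves both boundedness and regret. ∎

**Proof of Proposition 5.3.** Let arm 1 always pay 1 and all other arms pay 0. In the reference instance, bases 1 and 2 always play arm 1, and any other bases always play arm 2. For $i\in\{1,2\}$ and $s\le T$, instance $(i,s)$ differs only in that base $i$ plays arm 2 from its step $s$ onward.

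Fix the master's randomness. On the reference instance, the audits divide time into at most $B+1$ batches. Let $n_{ik}$ be the number of runs of base $i\in\{1,2\}$ in batch $k$, and let $H=\sum_{i,k}n_{ik}$. If $\mathbb EH\le T/2$, the reference instance already has regret at least $T/2$.

Otherwise, on instance $(i,s)$ the master acts as on the reference instance until the end of the batch containing step $s$ of base $i$. It loses 1 on that step and on every later run of that base in the batch. Summed over all $2T$ instances, its loss is at least
$$\sum_{i,k}\frac{n_{ik}^2}2\ge\frac{H^2}{4(B+1)}.$$
Take expectations, use $\mathbb EH^2\ge T^2/4$, and divide by $2T$. Some instance has regret at least $T/(32(B+1))$. ∎
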